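# Polynomial Sample Guarantees for Combinatorial Extrapolation from Soft Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A central use of latent causal models is to predict combinations of interventions that have only been observed one at a time. Existing guarantees for this task assume that the training distributions are known exactly. Yet a large combination can put nearly all of its mass where the training distributions have exponentially little. We consider sparse nonparametric causal models with $p$ latent variables, $K$ soft interventions and unknown polynomial mixing, under local overlap and regularity conditions. We prove that two such models that agree to within $\epsilon$ on the individual interventions agree to within $\mathrm{poly}(p,K)\,\epsilon^{\gamma}$ on their combinations. No faithfulness condition is needed, and the latent graph need not be identifiable. Hence polynomially many samples suffice to predict exponentially many distributions in total variation. For a class of Gaussian additive noise models, the exponent of the rate is arbitrarily close to the minimax exponent for observed variables and a known graph. Exponential lower bounds show that none of polynomial mixing, sparsity, overlap and noiseless measurement can be dropped.

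## 1 Introduction

Perturbation screens measure how cells respond to many individual interventions. The number of combinations is exponential, so almost all of them must be predicted. Zhang et al. [2023] proposed to base such predictions on causal disentanglement. In their model, the measurements are a polynomial function of latent causal variables, and each intervention changes one latent mechanism. Given an intervention on every node and a strengthened faithfulness condition, they identify the latent model well enough to determine every combination with distinct targets. They leave open the sample complexity, criteria tailored to a downstream task, and the effect of measurement noise.

With infinite data, prediction does not require disentanglement. The density of a combination is the observational density times a product of density ratios, and this rule survives any injective mixing [Bravo-Hermsdorff et al., 2023; Varıcı et al., 2025]. Two questions remain. Can combinations be predicted from a feasible number of samples? And does the latent causal structure contribute anything to the prediction?

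The product rule answers neither. If $K$ independent standard Gaussians are each shifted by one, the result concentrates on a set of probability $e^{-\Omega(K)}$ under every single shift. Polynomially many training samples will miss this set. One also cannot rely on first recovering the latent model. Near-violations of faithfulness are common [Uhler et al., 2013], and some standard models are not identifiable at all.

In this work, we answer both questions positively. Under explicit conditions, *every* sparse latent causal model that fits the individual interventions also predicts their combinations, even if its variables and graph are wrong (Theorem 1). This gives polynomial sample complexity (Theorem 2) and nearly optimal rates (Theorem 3). Without the structural assumptions, the combinations stay identifiable but need exponentially many samples (Theorem 4). To our knowledge, these are the first finite-sample guarantees for this task with nonparametric latent mechanisms and unknown mixing.

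### 1.1 Related Work

**Extrapolation to Unseen Interventions.** Besides the works above, guarantees are known for latent shift models [Saengkyongam et al., 2024; von Kügelgen et al., 2025] and in the general framework of Yi et al. [2026]. These concern exact agreement of distributions. Acharya et al. [2018] learn all interventional distributions from finite samples, for observed discrete variables and a known graph.

**Finite-Sample Causal Disentanglement.** Acartürk et al. [2024] bound the error in the latent graph and variables under linear mixing. Lee et al. [2026] do so for linear latent models with logarithmically many environments. Both work under conditions that make the estimated structure identifiable. Our bounds hold uniformly over a class that includes unidentifiable models and arbitrarily weak edges and interventions.

**Transfer without Bounded Density Ratios.** The closest inequality to ours is due to Dong and Ma [2023]. They show that additive functions of discrete or Gaussian features extrapolate when the marginals overlap, and we take the idea of marginal overlap from them. Kalavasis et al. [2024] prove transfer inequalities for low-degree polynomials. In both settings, the difference of two hypotheses lies in the same structured class. Here, the two models are sparse in different unknown coordinate systems, and the test distribution is itself the object being predicted.

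## 2 Problem Setup

We observe $X=f(U)\in\mathbb R^n$. The latent vector $U\in\mathbb R^p$ has density
$$q^0(u)=\prod_{i=1}^p q_i(u_i\mid u_{\mathrm{pa}(i)}),$$
where $\mathrm{pa}(i)$ is the parent set of $i$ in a DAG $\mathcal G$. Each of the interventions $I_1,\dots,I_K$ replaces the mechanisms of one or more target nodes, giving densities $q^1,\dots,q^K$. All mechanisms are positive. Nodes may be targeted several times or not at all.

Write $r_k=q^k/q^0$. A *combination* $S\subseteq[K]$ has density
$$q^S\ \propto\ q^0\prod_{k\in S}r_k. \tag{1}$$
If the targets are disjoint, (1) holds with equality and is the combinatorial intervention of Zhang et al. If the interventions shift additive Gaussian noise, (1) also covers shared targets, in which case the shifts add.

A *model* consists of $f$, $\mathcal G$, the mechanisms, the interventions, and a family $\mathcal S$ of *admissible* combinations for which (1) is integrable. The family contains all singletons and is closed under taking subsets. The main example is the family of all combinations with disjoint targets.

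We write $\mathbb P^S$ and $\mathbb P_X^S$ for the laws of $U$ and $X$, and abbreviate $S=\varnothing$ and $S=\{k\}$ by $0$ and $k$. The data are $N$ independent, unpaired samples from each of $\mathbb P_X^0,\dots,\mathbb P_X^K$. The mixing, graph, mechanisms and targets are unknown. The goal is to estimate $\mathbb P^S_X$ in total variation (TV) for all $S\in\mathcal S$.

## 3 Model Class for Combinatorial Extrapolation

Fix an integer $m\ge1$ and numbers $\theta\in(0,1)$ and $\Lambda\ge\max(2,p,K)$. We regard $m$ and $\theta$ as constants and $\Lambda$ as polynomial in $p$ and $K$. Euclidean norms are written $|\cdot|$. The first assumption is that of Ahuja et al. [2023] and Zhang et al. [2023].

**Assumption 1 (Polynomial mixing).** For some $D\ge1$, $f$ is an injective affine function of the vector of all distinct monomials in $u$ of degrees $1,\dots,D$.

**Assumption 2 (Sparsity).** Each node and its parents form a set of size at most $m$. So do the targets of each intervention together with their parents.

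**Assumption 3 (Local overlap).** There is a convex function $\ell:\mathbb R^p\to[0,\infty)$, with $|u|\le\Lambda(1+\ell(u))$ and $|\nabla\ell(u)|\le\Lambda(1+|u|)^2$, such that
$$\mathbb P^S(\ell(U)>t)\le\Lambda e^{-\theta t}\qquad\text{and}\qquad q^k_W(u_W)\ge\Lambda^{-1}e^{-\ell(u)}$$
for all $S\in\mathcal S$, $t\ge0$, $0\le k\le K$, $u\in\mathbb R^p$ and $W\subseteq[p]$ with $1\le|W|\le m$. Here $q^k_W$ is the density of $U_W$ under $\mathbb P^k$.

Typically $\ell$ is a multiple of $\max_i u_i^2$. The assumption then says that no combination drives a latent variable far beyond its training range. The joint distributions may still be nearly singular to each other.

**Assumption 4 (Regularity).** The logarithm of every mechanism is locally Lipschitz, with gradient norm at most $\Lambda(1+|u|)^2$. Every admissible $\mathbb P^S$ satisfies the Poincaré inequality $\mathrm{Var}(\chi)\le\Lambda\,\mathbb E|\nabla\chi|^2$ for Lipschitz $\chi$.

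**Definition 1.** $\mathcal M(m,\theta,\Lambda)$ is the class of models satisfying Assumptions 1–4.

In the next two examples, $f$ satisfies Assumption 1, $Z\sim\mathcal N(0,\mathrm{Id})$, and $b,d\ge1$. In-degrees are at most $d$, each intervention has one target, and the admissible combinations are those with distinct targets.

**Example 1.** Let $U_i=s_i(U_{\mathrm{pa}(i)})+\sigma_iZ_i$. An intervention may change both $s_i$ and $\sigma_i$. All versions satisfy $|s_i(0)|\le b$ and $1/b\le\sigma_i\le b$, and $s_i$ is $A_{ij}$-Lipschitz in $u_j$. The matrix $A$ is supported on the edges, and the rows of $(\mathrm{Id}-A)^{-1}$ sum to at most $b$.

**Example 2.** Let
$$U_i=\sum_{j\in\mathrm{pa}(i)}B_{ij}U_j+h_i(U_{\mathrm{pa}(i)})+Z_i.$$
An intervention replaces one $h_i$. All versions of $h_i$ have Hölder norm of order $\beta\ge1$ at most $b$, so in particular $|h_i|,|\partial_jh_i|\le b$. The rows of $(\mathrm{Id}-|B|)^{-1}$ sum to at most $b$, where $|B|$ is taken entrywise. Let $\kappa\ge2$ bound the Lipschitz constant of $Z\mapsto U$ in every combination. One can always take $\kappa=2\sqrt p\,(2bd)^{\mathrm{depth}(\mathcal G)}$, which is polynomial for logarithmic depth.

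**Proposition 1.** *The models of Example 1 lie in $\mathcal M(d+1,\theta,C(p+K))$, where $\theta$ and $C$ depend only on $b,d$. For every $\theta<1$, the models of Example 2 lie in $\mathcal M(d+1,\theta,C(p^{d+1}+K+\kappa^2))$, where $C$ depends only on $b,d,\theta$.*

The class contains models whose graph cannot be identified.

**Example 3.** In Example 2, take $h_i=0$, shift interventions and $f(u)=Hu$. Then $X=H(\mathrm{Id}-B)^{-1}(Z+\text{shift})$. For any acyclic $B'$, replacing $(H,B)$ by $(H(\mathrm{Id}-B)^{-1}(\mathrm{Id}-B'),B')$ changes no distribution (cf. Buchholz et al. [2023]). This linear Gaussian shift model is the latent model in the implementation of Zhang et al.

## 4 Extrapolation Results

We now state the main results and explain the ideas behind them. Complete proofs are in Appendices A–D.

### 4.1 Preliminaries

Polynomial mixing reduces exactly to affine mixing. The degree argument is due to Ahuja et al. [2023]. We need it under the following weaker hypotheses.

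**Lemma 1.** *Let $f,\hat f$ satisfy Assumption 1 with dimensions $p,\hat p$ and degrees $D,\hat D$, and let $U,\hat U$ have densities. Then $p=\hat p$ and $f=\hat f\circ T$ for an invertible affine map $T$ in either of the following cases.*

*(a) The laws of $f(U)$ and $\hat f(\hat U)$ are not mutually singular.*

*(b) We have $(\hat p,\hat D)=(p,D)$, and the image of $\hat f$ contains $\binom{p+D^2}{p}$ independent samples of $f(U)$. In this case the conclusion holds almost surely, simultaneously for all such $\hat f$.*

### 4.2 Bounding the extrapolation error

**Theorem 1.** *Let $0<\gamma<\theta^{2m+2}$. There is $C=C(m,\theta,\gamma)$ such that, for any two models in $\mathcal M(m,\theta,\Lambda)$ with the same $n$ and $K$, and every $S$ admissible in both,*
$$\mathrm{TV}\big(\mathbb P_X^S,\hat{\mathbb P}_X^S\big)\ \le\ \Lambda^{C}\Big(\max_{0\le k\le K}\mathrm{TV}\big(\mathbb P_X^k,\hat{\mathbb P}_X^k\big)\Big)^{\gamma}.$$

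The two models may have different mixing functions, graphs and targets. The bound does not depend on $|S|$, on $n$, or on the conditioning of the mixing. In Example 2, $\gamma$ can be any number below one.

To see why the theorem holds, let $g=\log(q^k/\hat q^k)$. This is a sum of functions of $m$ true latent variables and functions of $m$ fitted latent variables. Taking differences along $m+1$ true axes and then $m+1$ fitted axes therefore annihilates $g$. Eliminating terms by differencing is the classical device behind the Darmois–Skitovich theorem [Kagan et al., 1973].

We undo these differences one at a time. Each step needs a "constant of integration", which depends on at most $m$ coordinates of a single model. Local overlap supplies a point with those coordinates at which $g$ is small. After $2m+2$ steps, $g$ is small wherever both sets of latent variables are moderate, a region far larger than the one the data occupy.

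It remains to show that $\mathbb P^S$ lives in this region, since nothing was assumed about the fitted variables under the true combination. We add the interventions one by one. At each step, the Poincaré inequality restores the same tail bound, so the losses do not multiply.

### 4.3 Learning from finitely many samples

The estimators below know $p$, $D$ and the parameters of the class. Let $\eta,\delta\in(0,1/10]$.

**Theorem 2.** *Let $0<\gamma<\theta^{2m+2}$. There are $C=C(m,\theta,\gamma)$ and an estimator with the following property. For every model in $\mathcal M(m,\theta,\Lambda)$, if*
$$N\ \ge\ \binom{p+D^2}{p}+\big(\Lambda\log(1/\delta)\big)^C\,\eta^{-(m+2)/\gamma},$$
*then with probability at least $1-\delta$ we have $\mathrm{TV}(\mathbb P_X^S,\hat{\mathbb P}_X^S)\le\eta$ for all $S\in\mathcal S$ simultaneously.*

The estimator first estimates the $K+1$ training distributions. It then predicts $S$ with any model of the class that fits these estimates and admits $S$.

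**Theorem 3.** *Let $\alpha>0$. For the models of Example 2, the conclusion of Theorem 2 holds when*
$$N\ \ge\ \binom{p+D^2}{p}+\big(pK\kappa\log(1/\delta)\big)^C\,\eta^{-(2+d/\beta+\alpha)},$$
*where $C=C(b,d,\beta,\alpha)$. Conversely, if $p>d$ and $\eta$ is small, every estimator with this guarantee needs $(K+1)N\ge c\,\eta^{-(2+d/\beta)}$ for some $c=c(d,\beta)>0$. This holds even if the mixing, graph and targets are known.*

For fixed $p$ and $K$, the error over all combinations is thus $N^{-\beta/(2\beta+d)+o(1)}$. This is the rate for one regression on $d$ observed covariates.

### 4.4 Necessity of the structural assumptions

**Theorem 4.**

*(a) Let $K=p\ge40$, $m=2$, $\theta=1/2$ and $\Lambda=p^C$, for a large absolute constant $C$. Remove any one of Assumptions 1, 2 and 3, while still requiring $f$ to be a smooth embedding. Then predicting $\mathbb P_X^{[K]}$ to accuracy $0.4$ with probability $2/3$ requires*
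$$N\ge \frac{e^{(p-1)/32}}{3(p+1)}.$$

*(b) Let $U$ follow Example 2, and suppose that we observe $X=U+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector and $\sigma>0$. For small $\eta$, predicting a double intervention to accuracy $\eta$ with probability $2/3$ requires $N\ge\exp(c\,\eta^{-1/\beta})$, where $c=c(\beta,\sigma)>0$. This holds even for $p=3$ with the graph, targets and $\sigma$ known.*

In all four settings, the combinations are identifiable through (1), after deconvolution in case (b).

### 4.5 Further remarks

**The role of the latent model.** The proof of Theorem 4(a) gives a family of distributions that obeys (1) exactly and fits the single interventions of an independent Gaussian model with exponentially small error. It still mispredicts the full combination. Accurate density ratios are therefore not enough. Theorem 1 shows that it is enough for them to come from a model in $\mathcal M$, which need not be the true one.

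**Choosing a combination.** Under Theorem 2, the admissible combination that maximizes the predicted mean of any reward $\mathbb R^n\to[0,1]$ is within $2\eta$ of optimal. No combination has to be tested.

## 5 Conclusion

We showed that sparse latent causal structure under polynomial mixing reduces the sample complexity of combinatorial extrapolation from exponential to polynomial. This holds whether or not the structure can be identified.

### 5.1 Limitations and Future Work

The results are statistical, and our estimator is not computationally efficient. We have not optimized the exponent $C$, or $\gamma$ when $\theta$ is far from one. We do not know whether the Poincaré condition is necessary. Finally, Theorem 4(b) shows that polynomial guarantees under measurement noise will need more than Hölder smoothness of the mechanisms.

## References

- Acartürk, E., Varıcı, B., Shanmugam, K., and Tajer, A. (2024). Sample complexity of interventional causal representation learning. *NeurIPS*.
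- Acharya, J., Bhattacharyya, A., Daskalakis, C., and Kandasamy, S. (2018). Learning and testing causal models with interventions. *NeurIPS*.
- Ahuja, K., Mahajan, D., Wang, Y., and Bengio, Y. (2023). Interventional causal representation learning. *ICML*.
- Bravo-Hermsdorff, G., Watson, D., Yu, J., Zeitler, J., and Silva, R. (2023). Intervention generalization: A view from factor graph models. *NeurIPS*.
- Buchholz, S., et al. (2023). Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Dong, K. and Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*.
- Fan, J. and Truong, Y. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*, 21.
- Kagan, A., Linnik, Y., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
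- Kalavasis, A., Zadik, I., and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv preprint.
- Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.
- Lee, I., Jin, T., and Aragam, B. (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Saengkyongam, S., Rosenfeld, E., Ravikumar, P., Pfister, N., and Peters, J. (2024). Identifying representations for intervention extrapolation. *ICLR*.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.
- Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.
- Varıcı, B., Acartürk, E., Shanmugam, K., Kumar, A., and Tajer, A. (2025). Score-based causal representation learning: Linear and general transformations. *JMLR*, 26.
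- von Kügelgen, J., et al. (2025). Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.
- Yi, S., Lu, Y., Squires, C., and Ravikumar, P. (2026). Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509.
- Zhang, J., Squires, C., Greenewald, K., Srivastava, A., Shanmugam, K., and Uhler, C. (2023). Identifiability guarantees for causal disentanglement from soft interventions. arXiv:2307.06250.

## A Useful Lemmas

**Notation.** The constants $C$ and $c$ depend only on the fixed parameters of the statement being proved and may change between occurrences. Since $\Lambda\ge2$, constant factors can be absorbed into $\Lambda^C$. For $w\in\mathbb R^W$, let $\bar w\in\mathbb R^p$ be $w$ padded with zeros. Set $t_0=\theta^{-1}\log(10\Lambda)$, so that $\mathbb P^S(\ell\le t_0)\ge0.9$ for all $S\in\mathcal S$.

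### A.1 Proof of Lemma 1

Every monomial in $v$ of degree at most $\hat D$ is an affine function of $\hat f(v)$. In particular, $\hat f$ has an affine left inverse $\hat g$. Put $T=\hat g\circ f$. The polynomial map $\hat f\circ T-f$ has degree at most $D\hat D$, and it vanishes at $u$ whenever $f(u)$ lies in the image of $\hat f$.

In case (a), it vanishes on a set of positive measure. In case (b), it vanishes at all the latent samples. The polynomials of degree at most $D^2$ form a space of dimension $\binom{p+D^2}{p}$, and almost surely each sample lowers by one the dimension of the subspace vanishing at the earlier samples. So in both cases $f=\hat f\circ T$ identically, and $T$ is injective.

Now $T_i^{\hat D}$ is an affine function of $f$, so $\hat D\deg T_i\le D$. As $T$ is not constant, $\hat D\le D$. Equality holds by symmetry in (a) and by hypothesis in (b). Hence $T$ is affine and injective, and $p\le\hat p$. Equality follows in the same way. ∎

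### A.2 Three elementary bounds

**Lemma 2.** *Let $P,Q$ have positive densities whose log-ratio is $g$ plus a constant. If $|g|\le1$ on a set $E$, then*
$$\mathrm{TV}(P,Q)\le2P(E^c)+Q(E^c)+4\int_E|g|\,dP.$$

*Proof.* We may assume $P(E)\ge1/2$. Let $P_E,Q_E$ be the conditional laws given $E$. Then $\mathrm{TV}(P,Q)\le P(E^c)+Q(E^c)+\mathrm{TV}(P_E,Q_E)$. With expectations under $P_E$, we have $dQ_E/dP_E=e^{-g}/z$, where $z=\mathbb Ee^{-g}$. Thus
$$2\,\mathrm{TV}(P_E,Q_E)\le|1-z|+\mathbb E|e^{-g}-1|\le2\,\mathbb E|e^{-g}-1|\le4\,\mathbb E|g|.\qquad∎$$

**Lemma 3.** *For every unit vector $w$, interval $J$ and $R>0$,*
$$\mathbb P^0(|U|\le R,\ w^\top U\in J)\le e\Lambda^2(2+R)^2\,|J|.$$

*Proof.* Call the event $E$. On the ball of radius $R+1$, $\log q^0$ is Lipschitz with constant $G=\Lambda^2(2+R)^2$. Hence $\mathbb P^0(E+sw)\ge\mathbb P^0(E)/e$ for $0\le s\le1/G$. By Fubini's theorem, $\int_0^{1/G}\mathbb P^0(E+sw)\,ds\le|J|$. ∎

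**Lemma 4.** *If $k\notin S$ and $S\cup\{k\}\in\mathcal S$, then $q^{S\cup\{k\}}\ge\Lambda^{-C}q^S$ on $\{\ell\le t_0\}$.*

*Proof.* The ratio $r_k$ depends only on $u_W$ for some $|W|\le m$. Let $\ell(u)\le t_0$, so that $|u|\le\Lambda^C$. For some $\rho\ge\Lambda^{-C}$, both $\ell$ and $\log r_k$ change by at most one within distance $\rho$ of $u$.

Let $E=\{|U_W-u_W|\le\rho\}$. By Assumption 3 at the points $u+\bar w$, both $\mathbb P^0(E)$ and $\mathbb P^k(E)$ lie in $[\Lambda^{-C},1]$. The ratio $\mathbb P^k(E)/\mathbb P^0(E)$ is within a factor $e$ of $r_k(u)$. So $\Lambda^{-C}\le r_k\le\Lambda^C$ on $\{\ell\le t_0\}$.

Finally, $q^{S\cup\{k\}}=r_kq^S/z$ for a constant $z$. Integrating over $\{\ell\le t_0\}$ gives $0.9\le\Lambda^C/z$, which proves the claim. ∎

## B Proof of Theorem 1

Let $\epsilon\in(0,1/10]$ bound all the training errors, and put $\Gamma=\Lambda\log(1/\epsilon)$. We show that
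$$\mathrm{TV}(\mathbb P_X^S,\hat{\mathbb P}_X^S)\le\Gamma^C\epsilon^{\theta^{2m+2}}. \tag{2}$$
This implies the theorem. The logarithms are absorbed by passing to $\gamma$, training errors above $1/10$ make the bound trivial, and zero error follows by letting $\epsilon\to0$.

### B.1 Common coordinates and local averages

By Lemma 1(a), the latent vector of the second model is $Tu=Lu+v_0$ for an invertible $L$. We express all of its distributions $\hat{\mathbb P}^S$ and densities $\hat q^S$ in the coordinates $u$. This preserves total variation. Define
$$\lambda(u)=\max\{\ell(u),\hat\ell(Tu)\},\qquad\Omega_t=\{\lambda\le t\}.$$
The sets $\Omega_t$ are convex. For $0\le k\le K$ and $Q\in\{\mathbb P^k,\hat{\mathbb P}^k\}$, Assumption 3 gives
$$Q(\lambda>t)\le2\Lambda e^{-\theta t}+\epsilon. \tag{3}$$

In particular, $\mathbb P^0(\Omega_{t_0})\ge0.7$. On $\Omega_{t_0}$, both $|u|$ and $|Tu|$ are at most $R_0=\Lambda(1+t_0)$. If $w$ is a top right singular vector of $L$, then $w^\top u$ is confined on this set to an interval of length $2R_0/\|L\|$. Lemma 3 gives $\|L\|\le\Lambda^C$. By symmetry $\|L^{-1}\|\le\Lambda^C$. Also $|v_0|\le\Lambda^C$, since $\Omega_{t_0}$ is nonempty.

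Set $t_1=\theta^{-1}\log(\Lambda/\epsilon)$ and $R=\Lambda(1+t_1)$. The ball of radius $R$ contains $\Omega_{t_1}$ and has $\mathbb P^k$-probability at least $1-\epsilon$. We can choose $1\le G\le\Gamma^C$ such that:

- $\|L\|\le G$ and $\|L^{-1}\|\le G$;
- $\ell$, $\hat\ell\circ T$, and all admissible $\log q^S$ and $\log\hat q^S$ are $G$-Lipschitz on the ball of radius $R+1$.

Let $\tau=1/\big(8G(p+\log(1/\epsilon))\big)$, and let $\xi\in\mathbb R^p$ have density proportional to $e^{-|z|/\tau}$. Since $\mathbb Ee^{|\xi|/(2\tau)}=2^p$,
$$\Pr\big(|\xi|>1/(4G)\big)\le\epsilon. \tag{4}$$
For a function $h$, define
$$[h](x)=\mathbb E\min\{1,|h(x+\xi)|\},\qquad\Delta_zh(x)=h(x+z)-h(x).$$
The triangle inequality and the form of the density of $\xi$ give
$$[h\pm h']\le[h]+[h'],\qquad[h](y)\le e^{|x-y|/\tau}[h](x),\qquad[\Delta_zh]\le4[h]\ \text{ if }|z|\le\tau. \tag{5}$$

Let $g_k=\log(q^k/\hat q^k)$. Since $|q^k-\hat q^k|\ge\frac12q^k\min\{1,|g_k|\}$, we have $\int\min\{1,|g_k|\}\,d\mathbb P^k\le4\epsilon$. Moreover, $q^k(x)\le e\,q^k(x+z)$ when $|x|\le R$ and $|z|\le1/(4G)$. Together with (4), this gives
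$$\int[g_k]\,d\mathbb P^k\le4e\epsilon+2\epsilon\le13\epsilon. \tag{6}$$

### B.2 Points of small error with prescribed coordinates

**Lemma 5.** *There is $\Theta=\Gamma^{C_0}$ such that the following holds, with $t^+=(t+\log\Theta)/\theta$. Suppose that $t\ge0$ and $\Theta e^t\epsilon\le1$. Let $x\in\Omega_t$, $|W|\le m$, $A\in\{\mathrm{Id},L\}$ and $0\le k\le K$. Then some point $y$ within distance $\tau$ of $\Omega_{t^+}$ satisfies*
$$(Ay)_W=(Ax)_W\qquad\text{and}\qquad[g_k](y)\le\Theta e^t\epsilon.$$

*Proof.* The hypothesis gives $t\le t^+\le t_1$. Let
$$E=\{u:|(A(u-x))_W|\le\tau/G\}.$$
If $|w|\le\tau/G$, then $x+A^{-1}\bar w$ is within $\tau$ of $x$, so $\lambda\le t+1$ there. Apply the density bound of Assumption 3 at these points, in the first model if $A=\mathrm{Id}$ and in the second otherwise. It shows that $E$ has probability at least $2\mu$ under $\mathbb P^k$ or under $\hat{\mathbb P}^k$, where $\mu=\Gamma^{-C}e^{-t}$ and $C$ does not depend on $C_0$. This is trivial if $W$ is empty.

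For large $C_0$ we have $\epsilon\le e^{-t}/\Theta\le\mu/4$, so $\mathbb P^k(E)\ge\mu$ in both cases. By (3), and by (6) with Markov's inequality,
$$\mathbb P^k(\lambda>t^+)\le\frac{2\Lambda e^{-t}}{\Theta}+\epsilon\le\frac\mu2,\qquad\mathbb P^k\Big([g_k]>\frac{52\epsilon}{\mu}\Big)\le\frac\mu4.$$
Hence some $y'\in E\cap\Omega_{t^+}$ has $[g_k](y')\le52\epsilon/\mu$.

Put $w=(A(y'-x))_W$ and $y=y'-A^{-1}\bar w$. Then $|y-y'|\le\tau$ and $(Ay)_W=(Ax)_W$. By (5), $[g_k](y)\le52e\epsilon/\mu$, which is at most $\Theta e^t\epsilon$ for large $C_0$. ∎

### B.3 Propagating the error

Set $a=\theta^{-(2m+1)}$.

**Lemma 6.** *For all $x$ and $0\le k\le K$, we have $[g_k](x)\le\Gamma^C\epsilon\,e^{a\lambda(x)}$.*

*Proof.* Consider pairs $W,W'\subseteq[p]$ of size at most $m+1$ each, where $W'$ is empty unless $|W|=m+1$. A *difference of order* $|W|+|W'|$ is a function
$$h=\prod_{i\in W}\Delta_{z_i}\prod_{i\in W'}\Delta_{z_i'}\,g_k.$$
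Here $z_i$ is a multiple of the basis vector $e_i$, $z_i'$ is a multiple of $L^{-1}e_i$, and all these vectors have length at most $\tau$. Let $F_j(t)$ be the supremum of $[h](x)$ over $x\in\Omega_t$ and differences $h$ of order $j$. An empty supremum is zero.

*Highest order.* By Assumption 2, each summand of $\log q^k$ depends on at most $m$ coordinates of $u$. Each summand of $\log\hat q^k$ depends on at most $m$ coordinates of $Tu$. The operators $\Delta_z$ commute, so all differences of order $2m+2$ vanish. Thus $F_{2m+2}=0$.

*Recursion.* We claim that, for $j\le2m+1$ and $t\ge0$,
$$F_j(t)\le\Gamma^C\big(e^t\epsilon+F_{j+1}(t^+)\big). \tag{7}$$
Since $F_j\le1$, we may assume $\Theta e^t\epsilon\le1$. Fix $x\in\Omega_t$ and $h$ of order $j$. Put $(A,V)=(\mathrm{Id},W)$ if $|W|\le m$, and $(A,V)=(L,W')$ otherwise. In both cases $|V|\le m$.

Let $y$ be given by Lemma 5 for $x$, $V$ and $A$. By (5), $[h](y)\le4^j\Theta e^t\epsilon$. Also,
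$$x-y=\sum_{i\notin V}b_i,\qquad\text{where } b_i=(A(x-y))_i\,A^{-1}e_i.$$
Since $|x-y|\le2R+1$, we have $\sum_i|b_i|\le pG^2(2R+1)$. Choose a positive integer $\nu\le\Gamma^C$ with $\sum_i|b_i|\le\nu\tau$.

Walk from $y$ to $x$ in $\nu$ rounds, each consisting of the steps $b_i/\nu$ for $i\notin V$. Every visited point is within $\tau$ of the segment from $y$ to $x$. By convexity, it is within $2\tau$ of $\Omega_{t^+}$. Each function $\Delta_{b_i/\nu}h$ is a difference of order $j+1$. Telescoping along the walk translated by $\xi$, and using (5), we get
$$[h](x)\le[h](y)+\nu p\,e^2F_{j+1}(t^+).$$
This proves (7).

*Iteration.* The $j$-th iterate of $t\mapsto t^+$ is at most $\theta^{-j}t+C\log\Gamma$. Applying (7) for $j=0,\dots,2m+1$ gives $F_0(t)\le\Gamma^C\epsilon\,e^{at}$. Take $t=\lambda(x)$. ∎

### B.4 Controlling the tails of a combination

From now on, all combinations are admissible in both models. By (1), $\log(q^S/\hat q^S)=g_S+c_S$, where $c_S$ is a constant and
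$$g_S=(1-|S|)g_0+\sum_{k\in S}g_k.$$
By Lemma 6 and (5), there is $C_1\ge0$ with $[g_S]\le\Gamma^{C_1}\epsilon\,e^{a\lambda}$ for all $S$. Define $t_*$ by $\Gamma^{C_1}\epsilon\,e^{at_*}=1/4$, and put $\zeta=e^{-\theta t_*}$. Then
$$[g_S]\le\tfrac14e^{a(\lambda-t_*)},\qquad\zeta\le4\Gamma^{C_1}\epsilon^{\theta^{2m+2}}. \tag{8}$$

We may assume $\zeta\le\Gamma^{-C_2}$ for any constant $C_2$ of our choice, since otherwise (2) is trivial. In particular, $1\le t_*\le t_1$.

The function $g_S$ is $2G$-Lipschitz on the ball of radius $R+1$. If $|g_S(x)|>1$ at some $x\in\Omega_{t_*}$, then (4) gives $[g_S](x)\ge0.45$, contradicting (8). Hence
$$|g_S|\le1\quad\text{on }\Omega_{t_*}. \tag{9}$$

**Lemma 7.** *There is $C_3$ such that, if $C_2$ is large enough, then for every $S$ and $Q\in\{\mathbb P^S,\hat{\mathbb P}^S\}$,*
$$Q(\lambda>t)\le\Gamma^{C_3}e^{-\theta t}\qquad\text{for }0\le t\le t_*. \tag{10}$$

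*Proof.* Let $\omega=\Lambda^{-C}/2$, with the constant $C$ of Lemma 4. We first show that (10) follows from the much weaker statement
$$\mathbb P^S(\Omega_{t_*-1})\ge\omega\quad\text{and}\quad\hat{\mathbb P}^S(\Omega_{t_*-1})\ge\omega. \tag{11}$$

Integrate $q^S=e^{g_S+c_S}\hat q^S$ over $\Omega_{t_*}$. By (9) and (11), $e^{|c_S|}\le e/\omega$. So the two densities agree up to a factor $e^2/\omega$ on $\Omega_{t_*}$. On this set, the tail bound of each model therefore transfers to the other:
$$Q(t<\lambda\le t_*)\le(1+e^2/\omega)\,\Lambda e^{-\theta t}. \tag{12}$$

Let $\chi=\min\{1,\max\{0,\lambda-t_*+1\}\}$. Its gradient has norm at most $G$, and it vanishes almost everywhere outside $\{t_*-1<\lambda\le t_*\}$. In the coordinates $u$, both choices of $Q$ have Poincaré constant at most $\Lambda G^2$. Therefore
$$\omega\,Q(\lambda>t_*)\le Q(\chi=0)\,Q(\chi=1)\le\mathrm{Var}_Q(\chi)\le\Lambda G^4\,Q(t_*-1<\lambda\le t_*).$$
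With (12), this gives $Q(\lambda>t_*)\le\Gamma^C\zeta$, and then (10). The constant $C_3$ depends on neither $S$ nor $C_2$.

We now prove (11) by induction on $|S|$. For $S=\varnothing$, it follows from (3) when $C_2$ is large. Suppose that it holds for $S$. By (10),
$$\mathbb P^S(\lambda>t_*-1)\le e\,\Gamma^{C_3}\zeta\le1/4$$
when $C_2$ is large. Thus $\Omega_{t_*-1}\cap\{\ell\le t_0\}$ has $\mathbb P^S$-probability at least $1/2$. Lemma 4 gives $\mathbb P^{S\cup\{k\}}(\Omega_{t_*-1})\ge\omega$. The same argument applies to the second model. ∎

### B.5 Completing the proof

We use (8), (10), the bound $[g_S]\le1$, and $a>\theta$ to obtain
$$\int[g_S]\,d\mathbb P^S\le\int e^{a(\min\{\lambda,t_*\}-t_*)}\,d\mathbb P^S=e^{-at_*}+\int_0^{t_*}a\,e^{a(t-t_*)}\,\mathbb P^S(\lambda>t)\,dt\le\Gamma^C\zeta.$$

For $u\in\Omega_{t_*}$ and $|z|\le1/(4G)$, we have $q^S(u)\le e\,q^S(u-z)$. By (9), each such $z$ satisfies
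$$\int_{\Omega_{t_*}}|g_S|\,d\mathbb P^S\le e\int\min\{1,|g_S(x+z)|\}\,d\mathbb P^S(x).$$
Average over $z=\xi$ conditioned on $|\xi|\le1/(4G)$. By (4), the left side is at most $4\int[g_S]\,d\mathbb P^S\le\Gamma^C\zeta$.

Lemma 2 with $E=\Omega_{t_*}$, together with (10), now gives $\mathrm{TV}(\mathbb P^S,\hat{\mathbb P}^S)\le\Gamma^C\zeta$. By (8), this is (2). ∎

## C Proofs of the Sample Complexity Results

### C.1 Proof of Proposition 1

Assumption 2 holds with $m=d+1$. In both examples, the gradients of the log-mechanisms are at most $C(1+|u|)$. By the Gaussian Poincaré inequality, a $\kappa$-Lipschitz image of $Z$ has Poincaré constant at most $\kappa^2$. In Example 1 we can take $\kappa=b^2\sqrt p$. This gives Assumption 4.

For Assumption 3, let $\tilde U$ solve the structural equations with the nodes in $W$ clamped to $u_W$. The product of the remaining mechanisms is the density of $\tilde U_{W^c}$. Hence, in each environment,
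$$q_W(u_W)=\mathbb E\prod_{i\in W}q_i\big(u_i\mid\tilde U_{\mathrm{pa}(i)}\big). \tag{13}$$

*Example 1.* In every combination, $|U_i|\le b\sum_j(\mathrm{Id}-A)^{-1}_{ij}(1+|Z_j|)$. By Jensen's inequality,
$$\mathbb Ee^{U_i^2/(8b^4)}\le\mathbb Ee^{(1+Z_1^2)/4}<2.$$
Hence $\mathbb P^S(\|U\|_\infty^2>s)\le2p\,e^{-s/(8b^4)}$.

The same bound on $|U_i|$ holds for $|\tilde U_i|$ after adding $b\|u\|_\infty$, so $\mathbb E\tilde U_i^2\le C(1+\|u\|_\infty^2)$. Jensen's inequality in (13) gives $\log q_W(u_W)\ge-C'(1+\|u\|_\infty^2)$ for some $C'\ge1$. Take $\ell=C'\|u\|_\infty^2$ and $\theta=1/(8b^4C')$.

*Example 2.* Choose $\alpha>0$ with $(1+\alpha)^{-3}=\theta$. Let $Y=(\mathrm{Id}-B)^{-1}Z$. In every combination, $\|U-Y\|_\infty\le b^2$.

For $|W|\le m$, the covariance $\Sigma_W$ of $Y_W$ has diagonal entries at most $b^2$. Its determinant is at least one, because each $Y_i$ has conditional variance at least one given earlier variables in a topological order. So its eigenvalues lie in $[1/C,C]$. Put
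$$Q_W(u)=\tfrac12u_W^\top\Sigma_W^{-1}u_W,\qquad\ell=(1+\alpha)\max_{1\le|W|\le m}Q_W.$$
We have $Q_W(U)\le(1+\alpha)Q_W(Y)+C$. Since $2Q_W(Y)$ is chi-squared, $\mathbb Ee^{Q_W(Y)/(1+\alpha)}\le C$. A union bound gives $\mathbb P^S(\ell>t)\le Cp^me^{-\theta t}$.

Let $\tilde Y$ be the clamped version of $Y$, driven by the same noise as $\tilde U$. Then $\|\tilde U-\tilde Y\|_\infty\le b^2$. Thus the Gaussian residuals in (13) for $U$ and for $Y$ differ by at most $C$. The standard normal density satisfies $\varphi(z+s)\ge c\,\varphi(z)^{1+\alpha}$ for $|s|\le C$. By Jensen's inequality, $q_W(u_W)$ is at least $c$ times the $(1+\alpha)$-th power of the density of $Y_W$ at $u_W$. Hence $q_W(u_W)\ge c\,e^{-\ell(u)}$.

In both examples, $\ell$ is convex, $\ell\ge c\|u\|_\infty^2$, and $|\nabla\ell|\le C|u|$. This completes the verification. ∎

### C.2 Proof of Theorem 2

We use two standard results.

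- **Metric entropy** [Kolmogorov and Tikhomirov, 1959]. For $0<s<1$, the unit Hölder ball of order $\beta$ on $[0,1]^d$ can be partitioned into $\exp(Cs^{-d/\beta})$ sets of sup-norm diameter at most $s$. The case $\beta=1$ covers bounded Lipschitz functions.
- **Minimum distance selection** [Devroye and Lugosi, 2001, Chapter 6]. Suppose that one of $M$ given densities is within $s$ of the sampled law in total variation. From $N$ samples one can select a density within $3s+C\sqrt{\log(2M/\delta')/N}$, with probability at least $1-\delta'$.

Let $\epsilon\le1/10$ be chosen later, and now put $\Gamma=\Lambda\log(1/(\epsilon\delta))$. Choose $R\le\Gamma^C$ such that $\mathbb P^k(|U|>R)\le\min\{\epsilon,\delta/(4p+4)\}$ throughout the class.

*Step 1: removing the polynomial.* Pick any $\hat f$ of dimension $p$ and degree $D$ that satisfies Assumption 1 and whose image contains the first $\binom{p+D^2}{p}$ observational samples. The true $f$ is a candidate. By Lemma 1(b), applying the left inverse of $\hat f$ almost surely turns all the data into one invertible affine image of the latent samples.

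*Step 2: normalizing.* Take $p+1$ further observational samples, with latent values $U^{(0)},\dots,U^{(p)}$. Pass to the affine coordinates in which these samples are $0,e_1,\dots,e_p$. The data are now $T^{-1}U$, where $Ty=Ly+U^{(0)}$ and $L$ has columns $U^{(i)}-U^{(0)}$.

Row $i$ of $L^{-1}$ has norm $1/|w_i^\top(U^{(i)}-U^{(0)})|$, where $w_i$ is a unit normal to the other columns. The pair $(w_i,U^{(0)})$ is independent of $U^{(i)}$. Lemma 3 and a union bound show that, with probability at least $1-\delta/2$,
$$\|L\|,\ \|L^{-1}\|,\ |U^{(0)}|\ \le\ \Gamma^C/\delta. \tag{14}$$
We condition on these samples and assume (14).

*Step 3: estimating the training distributions.* Consider all pairs $(q,T)$, where $q$ is a training density of a model in the class and $T$ obeys (14). Partition these pairs into cells such that any two pairs $(q,T)$ and $(q',T')$ in one cell satisfy:

- their graphs are equal;
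- each $\log q_i-\log q_i'$ is within $\epsilon/p$ of a constant when all its arguments lie in $[-R-1,R+1]$;
- the coefficients of $T$ and $T'$ differ by at most $\epsilon(\delta/\Gamma)^{C}$, for a large $C$.

After subtracting its value at the origin, each log-mechanism is a $\Gamma^C$-Lipschitz function of at most $m$ variables that is bounded by $\Gamma^C$ on this cube. By the entropy bound, $\exp(\Gamma^C\epsilon^{-m})$ cells suffice.

For two pairs in one cell, let $E=\{y:|Ty|\le R\text{ or }|T'y|\le R\}$. This set has probability at least $1-\epsilon$ under both induced laws. On $E$ we have $|y|\le\Gamma^C/\delta^2$. The third condition then ensures that $Ty$ and $T'y$ lie in the ball of radius $R+1$ and that $|\log q(Ty)-\log q(T'y)|\le\epsilon$. So the log-ratio of the two induced densities is within $2\epsilon$ of a constant on $E$. By Lemma 2, their distance is at most $11\epsilon$.

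Choose one pair from each cell, and apply minimum distance selection to $\Gamma^C\epsilon^{-(m+2)}$ fresh samples per environment. With probability at least $1-\delta/2$, all $K+1$ estimates are within $34\epsilon$ of the truth. Map these estimates back to $\mathbb R^n$.

*Step 4: predicting.* For each $S$, choose a model in the class that admits $S$ and whose training distributions are within $34\epsilon$ of the estimates. Output its distribution for $S$, or an arbitrary distribution if no such model exists.

On the success event of Steps 1–3, which does not depend on $S$, the true model is a candidate for every $S\in\mathcal S$. Fix $\gamma<\gamma'<\theta^{2m+2}$. By Theorem 1, every such prediction has error at most $\Lambda^C(68\epsilon)^{\gamma'}$. Choose $\epsilon$ to make this equal to $\eta$. The stated sample size follows, since the gap between $\gamma$ and $\gamma'$ absorbs the powers of $\log(1/\eta)$. ∎

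### C.3 Proof of Theorem 3

*Upper bound.* In Step 3 above, it suffices to specify the entries of $B$, and the functions $h_i$ on the cube, to accuracy $\epsilon\Gamma^{-C}$. This takes $\exp(\Gamma^C\epsilon^{-d/\beta})$ cells. The exponent $m+2$ is therefore replaced by $2+d/\beta$. By Proposition 1, we can choose $\theta$, and hence $\gamma$, so close to one that $(2+d/\beta)/\gamma\le2+d/\beta+\alpha$.

*Lower bound.* Fix $f$. Let $U_i=Z_i$ for $i<p$ and $U_p=h(U_1,\dots,U_d)+Z_p$, where $h$ has Hölder norm at most $1/(2d)$. Let every intervention add $1/2$ to $U_p$. These models belong to Example 2, and the data amount to $N'=(K+1)N$ independent regression observations.

The observational laws for $h$ and $h'$ are at distance at least $c\|h-h'\|_{L^1([0,1]^d)}$. An estimate of $\mathbb P_X^0$ with error $\eta$ thus yields an estimate of $h$ with $L^1$ error at most $2\eta/c$.

Stone [1982] shows that in this regression problem, for large $N'$, every estimator has $L^1$ error at least $c\,(N')^{-\beta/(2\beta+d)}$ with probability at least $1/2$ for some $h$ in the ball. This gives the claim. ∎

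## D Proof of Theorem 4

Both parts use a two-point argument. Suppose that two models have training distances at most $\epsilon$, and distance greater than $2\eta$ on a combination. A prediction that is accurate to $\eta$ with probability $2/3$ under each model distinguishes them. The laws of the two datasets must then be at distance at least $1/3$, so
$$(K+1)N\epsilon\ge1/3. \tag{15}$$

### D.1 Removing a structural assumption

Let $\psi:\mathbb R\to[0,4]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $4$ on $[2/3,\infty)$. For $j\in\{0,1\}$ and $S\subseteq[p]$, let
$$X_i=Z_i+\mathbf 1_{i\in S}\quad(i<p),\qquad X_p=Z_p+\mathbf 1_{p\in S}+j\,\psi(\bar X),$$
where $\bar X$ is the mean of $X_1,\dots,X_{p-1}$. The distance between the laws for $j=0$ and $j=1$ is $\mathbb E[2\Phi(\psi(\bar X)/2)-1]$, where $\Phi$ is the normal distribution function.

For $|S|\le1$, this distance is at most $\Pr(\bar X>1/3)\le e^{-(p-1)/32}$. For $S=[p]$, it is at least $0.95\,(1-e^{-(p-1)/18})>0.8$. So (15) gives the stated bound. It remains to realize both families in three ways.

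1. *Without Assumption 1.* Take $U_i=Z_i+\mathbf 1_{i\in S}$ and $f(u)=(u_1,\dots,u_{p-1},u_p+j\psi(\bar u))$. The map $f$ is a smooth diffeomorphism, and the latent model belongs to Example 2 with $d=1$.

2. *Without Assumption 2.* Take $U=X$, with all other nodes as parents of node $p$. Assumption 3 holds with $m=2$ by the argument for Example 2 with $B=0$, which uses only boundedness of the $h_i$. Assumption 4 holds because $u\mapsto\psi(\bar u)$ is bounded and $C$-Lipschitz.

3. *Without Assumption 3.* Take $U_i=X_1+\dots+X_i$ for $i<p$, and $U_p=X_p$. The mixing is linear. The graph is a chain, since $\bar X=U_{p-1}/(p-1)$. The structural functions are Lipschitz and $Z\mapsto U$ is $Cp$-Lipschitz, so Assumption 4 holds. ∎

### D.2 Noisy measurements

As in lower bounds for regression with errors in variables [Fan and Truong, 1993], we hide a high frequency behind the noise. The double intervention then makes it visible.

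Let $\omega\ge1$ and $h(u)=\frac14\omega^{-\beta}\cos(\omega u)$, which has Hölder norm at most $1/2$. The graph is $2\leftarrow1\to3$, and $U=Z$ observationally. Intervention $I_1$ sets $U_2=h(U_1)+Z_2$. Intervention $I_2$ sets $U_3=\pm h(U_1)+Z_3$. The two signs give two models whose training distributions differ only under $I_2$.

Given $X_1$, the variable $U_1$ is Gaussian with variance $s^2=\sigma^2/(1+\sigma^2)$. By its Fourier series, the conditional law of the phase $\omega U_1$ modulo $2\pi$ is within $\sum_{l\ge1}e^{-l^2\omega^2s^2/2}$ of uniform. Under $I_2$, the pair $(X_2,X_3)$ is generated from this phase and independent noise. For a uniform phase, its law does not depend on the sign. So for large $\omega$, the training distance is at most $4e^{-\omega^2s^2/2}$.

Under both interventions,
$$\mathbb E[\sin X_2\,\sin X_3]=\pm\,e^{-1-\sigma^2}\,\mathbb E\sin^2h(U_1).$$
We have $\sin^2x\ge x^2/2$ for $|x|\le1$, and $\mathbb E\cos^2(\omega U_1)\ge1/2$. The two laws are therefore at distance at least $e^{-1-\sigma^2}\omega^{-2\beta}/64$.

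Choose $\omega$ to make this quantity equal to $3\eta$. Then $\omega^2=c\,\eta^{-1/\beta}$, and (15) gives $N\ge\exp(c\,\eta^{-1/\beta})$ for small $\eta$. ∎
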